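\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{indentfirst}
\usepackage{enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of Convergence and Local Optimality for Policy Iteration in Mean-Variance Team Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main result of Hu and Xia on long-run mean-variance team stochastic games (MV-TSGs). It has two parts: (1) sequential policy iteration converges monotonically to a first-order stationary point, and (2) explicit conditions decide whether such a point is a local Nash equilibrium or a strict local optimum. We give a short, self-contained proof of both parts from one expansion of the objective. Jensen's inequality bounds this expansion by the average of a finite table, so equilibrium follows from the signs of the entries, in all directions at once. Changing one action in one state gives every converse. The proof includes finite termination, allows randomized stationary points and every risk weight $\beta\ge0$, and yields an explicit equilibrium radius.
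\end{abstract}

\section{Introduction}

In a stochastic game \citep{shapley}, several agents steer one Markov chain, each choosing actions by a policy of its own. The game is a team stochastic game when all agents receive the same reward. A natural way to optimize a team is to improve one agent's policy at a time. For discounted rewards, this form of policy iteration \citep{howard} stops after finitely many steps \citep{bertsekas}, and first-order stationary policies are exactly the Nash equilibria (NEs) \citep{zhang}.

Penalizing the long-run variance makes the objective nonlinear in the state-action frequencies \citep{filar}. For a single agent, \citet{bisi} and \citet{xia2020} show, in the discounted and average settings respectively, that the performance difference formula then acquires a nonnegative square. \citet{xia2020} builds a policy iteration method on this fact. \citet{xiama} study the problem by parametric linear programming, and observe that a fixed point of such a method need not be locally optimal in their parameter.

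The closest work is that of \citet{huxia}, who introduce MV-TSGs and Mean-Variance Multi-Agent Policy Iteration (MV-MAPI). They prove monotone convergence to a first-order stationary point (their Theorem~2), characterize the stationary points that are local NEs (Theorem~3), and identify strict local NEs with strict local maxima (Theorem~5). Their argument passes to an auxiliary game with a pseudo mean, applies a difference formula of \citet{cao}, derives a separate derivative formula, and then examines the policy directions one at a time. A revision \citep{huxiarev} states sharper conclusions: termination is finite, one mixing bound serves all directions, and a modified algorithm reaches a local NE among all randomized policies. The last conclusion uses an additional lemma that passes from deterministic to randomized deviations.

In this paper, we prove these statements, including the sharper forms, using only elementary facts about finite Markov chains. If an agent mixes in another policy with weight $\delta$, the objective changes by
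\[
\delta\av{g}+\beta\delta^2\av{h}^2\ \le\ \delta\av{g+\beta\delta h^2}.
\]
Here $g$ and $h$ are finite tables determined by the current policy, and $\av{\cdot}$ is an average over their entries. The left side is the known difference formula, which we reprove, with $\delta$ factored out as in conservative policy iteration \citep{kakade}. The two tables also appear in \citet{huxiarev}.

We simplify the proof in two ways. First, the inequality puts both terms under the same average. The weights of that average depend on the direction and on $\delta$, but they no longer matter once the entries are nonpositive. This gives stationarity without a derivative formula, and local equilibrium without any comparison of directions. Second, when the deviation concerns a single state, only one entry of each table survives. All necessity statements, and the passage from deterministic to randomized deviations, then follow from one scalar quadratic.\footnote{Our comparison of proofs is with the full text of \citet{huxia} and with the main text of the revision up to its Lemma~3. We have not examined the revision's appendix. The trust-region results of those papers are a separate matter and are not treated here.}

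Section~\ref{sec:setting} describes the model. Section~\ref{sec:main} gives the expansion, the convergence theorem and the classification of stationary points. Section~\ref{sec:example} works through a small example, and Section~\ref{sec:conclusion} concludes.

\subsection{Notations}
Bold letters denote joint actions and joint policies, and the subscript $-i$ omits agent $i$. Operations and inequalities on tables are entrywise. We write $e$ for the column vector of ones and $\|\cdot\|_1$ for the sum of absolute values of all entries.

\section{Problem Setting}\label{sec:setting}

There are $N$ agents, a finite state space $\mathcal S$, finite action spaces $\mathcal A_i$, transition probabilities $P(s'|s,\bm a)$ and a common reward $r(s,\bm a)$. Agent $i$ uses a stationary randomized policy $\mu_i\in\mathcal U_i$. A joint policy $\bm\mu\in\mathcal U=\prod_i\mathcal U_i$ plays $\bm\mu(\bm a|s)=\prod_i\mu_i(a_i|s)$ and induces a transition matrix $P^{\bm\mu}$. The deterministic joint policies form a finite set $\mathcal D$. Of the ergodicity assumed by Hu and Xia, we need only the following part.

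\begin{assumption}
For every $\bm\mu\in\mathcal U$, the matrix $P^{\bm\mu}$ is irreducible.
\end{assumption}

Thus $P^{\bm\mu}$ has a stationary distribution $\pi^{\bm\mu}$ with positive entries, which spans its invariant row vectors. Let $\E_{\bm\mu}$ denote expectation over $s\sim\pi^{\bm\mu}$ and $\bm a\sim\bm\mu(\cdot|s)$. For a fixed $\beta\ge0$, the long-run mean and the mean-variance objective are
\[
\eta(\bm\mu)=\E_{\bm\mu}[r],\qquad
J(\bm\mu)=\E_{\bm\mu}[f^{\bm\mu}],\qquad\text{where } f^{\bm\mu}=r-\beta\big(r-\eta(\bm\mu)\big)^2 .
\]

We recall how a policy is evaluated. The matrix $M=I-P^{\bm\mu}+ee^\top$ is invertible: if $xM=0$, then multiplying by $e$ gives $xe=0$, so $x=xP^{\bm\mu}$ and $x=0$. Since $\pi^{\bm\mu}=e^\top M^{-1}$, the functions $\pi^{\bm\mu}$ and $J(\bm\mu)$ are rational in the numbers $\mu_i(a|s)$ and have no pole on $\mathcal U$. In particular, they are differentiable. For a reward $c$, put $c^{\bm\mu}(s)=\sum_{\bm a}\bm\mu(\bm a|s)c(s,\bm a)$. The vector $V=M^{-1}c^{\bm\mu}$ solves the Poisson equation $V=c^{\bm\mu}-\E_{\bm\mu}[c]\,e+P^{\bm\mu}V$, so it is the usual value function up to a constant. The advantage function is
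\begin{equation}\label{eq:adv}
A_c(s,\bm a)=c(s,\bm a)-\E_{\bm\mu}[c]+\sum_{s'}P(s'|s,\bm a)V(s')-V(s).
\end{equation}

Averaging over $\bm a_{-i}\sim\bm\mu_{-i}(\cdot|s)$ gives agent $i$ two tables on $\mathcal S\times\mathcal A_i$:
\[
g_i(s,a)=\E_{\bm a_{-i}}\big[A_{f^{\bm\mu}}(s,a,\bm a_{-i})\big],\qquad
h_i(s,a)=\E_{\bm a_{-i}}\big[A_{r}(s,a,\bm a_{-i})\big].
\]
They are always computed at the current policy $\bm\mu$, and they coincide if $\beta=0$. By the Poisson equation, they are centered:
\begin{equation}\label{eq:center}
\sum_a\mu_i(a|s)g_i(s,a)=\sum_a\mu_i(a|s)h_i(s,a)=0\qquad\text{for all } s.
\end{equation}

\section{Policy Optimization and Local Equilibria}\label{sec:main}

This section first expands the objective along a unilateral mixture. We then deduce the convergence of MV-MAPI, and finally classify the stationary points.

\subsection{Analysis of Unilateral Mixtures}

A \emph{direction} at $\bm\mu$ consists of an agent $i$ and a policy $\nu_i\in\mathcal U_i$. Given a direction and $\delta\in[0,1]$, set
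\[
\bm\mu^\delta=\big((1-\delta)\mu_i+\delta\nu_i,\ \bm\mu_{-i}\big),\qquad
\av{\varphi}_\delta=\sum_{s,a}\pi^{\bm\mu^\delta}(s)\,\nu_i(a|s)\,\varphi(s,a).
\]
The \emph{slope} of the direction is the right derivative of $J(\bm\mu^\delta)$ at $\delta=0$. The \emph{switch} $(i,s,a)$ is the direction in which $\nu_i$ plays $a$ in state $s$ and agrees with $\mu_i$ in every other state. The following lemma and its special case are proved in Appendices~\ref{app:exp} and~\ref{app:switch}.

\begin{lemma}[Expansion along a Direction]\label{lem:exp}
For every $\bm\mu\in\mathcal U$, every direction and every $\delta\in[0,1]$,
\begin{align}
\eta(\bm\mu^\delta)-\eta(\bm\mu)&=\delta\av{h_i}_\delta,\label{eq:eta}\\
J(\bm\mu^\delta)-J(\bm\mu)&=\delta\av{g_i}_\delta+\beta\delta^2\av{h_i}_\delta^2\label{eq:J}\\
&\le\delta\av{g_i+\beta\delta h_i^2}_\delta.\label{eq:jensen}
\end{align}
In particular, the slope is $\av{g_i}_0$.
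\end{lemma}

\begin{lemma}[Expansion along a Switch]\label{lem:switch}
The switch $(i,s,a)$ has slope $\pi^{\bm\mu}(s)g_i(s,a)$. For $\delta\in(0,1]$ and $t=\delta\pi^{\bm\mu^\delta}(s)>0$, it satisfies
\[
\eta(\bm\mu^\delta)-\eta(\bm\mu)=t\,h_i(s,a),\qquad
J(\bm\mu^\delta)-J(\bm\mu)=t\,g_i(s,a)+\beta t^2h_i(s,a)^2 .
\]
\end{lemma}

\subsection{Optimization Method}

We use the solution concepts of \citet{huxia}.

\begin{definition}[Local Nash Equilibrium]\label{def:ne}
A policy $\bm\mu\in\mathcal U$ is a local NE if there is a single $\bar\delta\in(0,1]$ such that $J(\bm\mu^\delta)\le J(\bm\mu)$ for all directions and all $\delta\in(0,\bar\delta]$. It is a strict local NE if the inequality is strict whenever $\nu_i\ne\mu_i$, and an NE if one can take $\bar\delta=1$.
\end{definition}

The next theorem explains why the algorithm searches only $\mathcal D$. Hu and Xia obtain it from a theorem of \citet{xia2020}. Appendix~\ref{app:det} derives it directly, and nothing below depends on it.

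\begin{theorem}\label{thm:det}
Some deterministic joint policy maximizes $J$ over $\mathcal U$, and is therefore an NE.
\end{theorem}

\begin{algorithm}[H]
\caption{MV-MAPI \citep{huxia}}\label{alg:mapi}
Start from any $\bm\mu\in\mathcal D$.

\Repeat{a whole sweep leaves $\bm\mu$ unchanged}{
Choose an order of the agents, randomly or otherwise.

\For{each agent $i$ in this order}{
Compute $g_i$ at the current $\bm\mu$.

In every state $s$, replace $\mu_i(s)$ by a maximizer of $g_i(s,\cdot)$, keeping the old action if it is a maximizer.
}
}
Return $\bm\mu$.
\end{algorithm}

\begin{definition}[First-order Stationary Point]
A policy $\bm\mu\in\mathcal U$ is first-order stationary if every direction has slope at most zero.
\end{definition}

\begin{theorem}\label{thm:conv}
In Algorithm~\ref{alg:mapi}, every update that changes the policy strictly increases $J$. The algorithm stops after at most $|\mathcal D|$ sweeps and returns a first-order stationary point.
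\end{theorem}

\begin{proof}
Suppose that an update replaces $\mu_i$ by $\nu_i\ne\mu_i$. By \eqref{eq:center}, $g_i(s,\mu_i(s))=0$. Hence $g_i(s,\nu_i(s))$ is zero where the action is kept and positive where it is changed. By \eqref{eq:J} with $\delta=1$, the objective rises by at least $\av{g_i}_1>0$. No policy can therefore be revisited, and there are at most $|\mathcal D|-1$ changes.

The last sweep changes nothing, so the returned policy has $g_i\le0$ for all $i$. By \eqref{eq:jensen}, $J(\bm\mu^\delta)-J(\bm\mu)\le\beta\delta^2\max h_i^2$ in every direction, so no slope is positive.
\end{proof}

\subsection{Analysis of Stationary Points}

Call a direction \emph{flat} if its slope is zero. Along a flat direction, the square in \eqref{eq:J} may still produce a gain. The next theorem says exactly when it does not. Its proof is in Appendix~\ref{app:ne}.

\begin{theorem}\label{thm:ne}
For a first-order stationary point $\bm\mu\in\mathcal U$, the following are equivalent.
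\begin{enumerate}[label=(\alph*)]
\item $\bm\mu$ is a local NE.
\item Along each flat direction, $\eta(\bm\mu^\delta)=\eta(\bm\mu)$ for all small $\delta>0$, where the threshold may depend on the direction.
\item Along each flat direction, $\eta(\bm\mu^\delta)=\eta(\bm\mu)$ for all $\delta\in[0,1]$.
\item $h_i(s,a)=0$ whenever $g_i(s,a)=0$.
\end{enumerate}
In that case, Definition~\ref{def:ne} holds with any $\bar\delta\in(0,1]$ such that
\begin{equation}\label{eq:radius}
g_i+\beta\bar\delta h_i^2\le0\qquad\text{for all } i.
\end{equation}
\end{theorem}

The equivalence of (a) and (b) is the second assertion of Theorem~3 of \citet{huxia}. The condition in Proposition~1(ii) of the revision lies between (b) and (c), so it is covered too. The first assertion of each of those results is part of Theorem~\ref{thm:strict} below.

\begin{remark}
The delicate point is that one $\bar\delta$ must serve all directions. This does not follow from optimality along each direction separately. Peano's function $-(y-x^2)(y-2x^2)$ has a local maximum at the origin along every line through it, yet it takes positive values arbitrarily near the origin. Inequality~\eqref{eq:jensen} avoids the issue, because condition~\eqref{eq:radius} does not mention a direction.
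\end{remark}

Hu and Xia also give a \emph{modified MV-MAPI}. For the output $\bm\mu$ of Algorithm~\ref{alg:mapi}, let $\mathcal D_i^{\bm\mu}$ be the set of deterministic $\nu_i\ne\mu_i$ with $g_i(s,\nu_i(s))=0$ for all $s$. If $\eta(\nu_i,\bm\mu_{-i})\ne\eta(\bm\mu)$ for some $i$ and some $\nu_i\in\mathcal D_i^{\bm\mu}$, the method restarts from $(\nu_i,\bm\mu_{-i})$. Otherwise it returns $\bm\mu$. We prove its guarantee in the form given by the revision.

\begin{theorem}\label{thm:mod}
The modified MV-MAPI stops after finitely many steps at a local NE in $\mathcal U$.
\end{theorem}

\begin{proof}
At a restart, $\av{g_i}_1=0$, while $\av{h_i}_1\ne0$ by \eqref{eq:eta}. So $g_i\ne h_i$, which forces $\beta>0$, and $J$ strictly increases by \eqref{eq:J}. Since $\mathcal D$ is finite, the method stops. Its output is stationary by Theorem~\ref{thm:conv}, and no switch with $g_i(s,a)=0$ changes $\eta$ at $\delta=1$. By Lemma~\ref{lem:switch}, this is condition (d) of Theorem~\ref{thm:ne}.
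\end{proof}

The proof shows that it is enough to test switches. One may thus scan the $|\mathcal S|\sum_i|\mathcal A_i|$ pairs of table entries instead of enumerating the sets $\mathcal D_i^{\bm\mu}$, whose size can be exponential in $|\mathcal S|$.

Finally, we let all agents move together. A policy $\bm\mu$ is a \emph{strict local maximum} if there is $\bar\delta\in(0,1]$ such that $J((1-\delta)\bm\mu+\delta\bm\nu)<J(\bm\mu)$ for all $\bm\nu\in\mathcal U\setminus\{\bm\mu\}$ and $\delta\in(0,\bar\delta]$. As in the proof of Theorem~5 of \citet{huxia}, the mixture is formed agent by agent, so that it lies in $\mathcal U$. The following theorem is proved in Appendix~\ref{app:strict}.

\begin{theorem}\label{thm:strict}
For $\bm\mu\in\mathcal U$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\bm\mu$ is a strict local NE.
\item $\bm\mu$ is a strict local maximum.
\item Every direction with $\nu_i\ne\mu_i$ has negative slope.
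\item $g_i(s,a)<0$ whenever $\mu_i(a|s)<1$.
\end{enumerate}
\end{theorem}

By (d), the output of either algorithm is a strict local maximum exactly when all the sets $\mathcal D_i^{\bm\mu}$ are empty.

\begin{remark}
The first half of the proof of Theorem~\ref{thm:conv} is the classical termination argument for policy iteration. Changing a policy in one state is also a standard device, used by \citet{xia2020} and \citet{huxia} to find the sign of the advantage. The last step in the proof of Theorem~\ref{thm:strict}, which adds the slopes of the agents, follows Hu and Xia.
\end{remark}

\section{An Example in Energy Management}\label{sec:example}

Consider two microgrids and a single state. Each microgrid exports either $0$ or $2$ units of power, and the reward is the total export. Let $\bm\mu$ export nothing. Both tables vanish at action $0$, and at action $2$ they are $g_i=2-4\beta$ and $h_i=2$. If one microgrid exports with probability $\delta$, direct calculation gives
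\[
J(\bm\mu^\delta)-J(\bm\mu)=2\delta-4\beta\delta(1-\delta)=\delta\,(g_i+\beta\delta h_i^2).
\]
For $\beta<1/2$, the policy is not stationary. For $\beta=1/2$, Algorithm~\ref{alg:mapi} stops at $\bm\mu$, but $g_i=0\ne h_i$ and $\bm\mu$ is not a local NE. For $\beta>1/2$, it is a strict local maximum, and \eqref{eq:radius} allows $\bar\delta=1-1/(2\beta)$. Every larger $\delta$ gives a gain, so the radius in Theorem~\ref{thm:ne} cannot be enlarged in general.

\section{Conclusion}\label{sec:conclusion}

We have derived the convergence of MV-MAPI and the classification of its stationary points from one expansion. A policy is stationary when $g_i\le0$ for all agents. It is a local NE when, in addition, $h_i$ vanishes wherever $g_i$ does. It is a strict local maximum when $g_i$ is negative at every action not played with certainty. The argument gives only the trivial bound $|\mathcal D|$ on the number of sweeps, and it does not measure the gap between a local optimum and the global one.

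\begin{thebibliography}{99}

\bibitem[Bertsekas(2019)]{bertsekas}
Bertsekas, D. (2019). Multiagent rollout algorithms and reinforcement learning. arXiv:1910.00120.

\bibitem[Bisi et~al.(2019)]{bisi}
Bisi, L., Sabbioni, L., Vittori, E., Papini, M., and Restelli, M. (2019). Risk-averse trust region optimization for reward-volatility reduction. arXiv:1912.03193.

\bibitem[Cao(2007)]{cao}
Cao, X.-R. (2007). \emph{Stochastic Learning and Optimization: A Sensitivity-Based Approach}. Springer.

\bibitem[Filar et~al.(1989)]{filar}
Filar, J.~A., Kallenberg, L.~C.~M., and Lee, H.-M. (1989). Variance-penalized Markov decision processes. \emph{Mathematics of Operations Research}, 14(1):147--161.

\bibitem[Howard(1960)]{howard}
Howard, R.~A. (1960). \emph{Dynamic Programming and Markov Processes}. MIT Press.

\bibitem[Hu and Xia(2025)]{huxia}
Hu, J. and Xia, L. (2025). Policy optimization and multi-agent reinforcement learning for mean-variance team stochastic games. arXiv:2503.22779.

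\bibitem[Hu and Xia(revised)]{huxiarev}
Hu, J. and Xia, L. (revised). Mean-variance team stochastic games: Policy optimization and multi-agent reinforcement learning. Later version of arXiv:2503.22779.

\bibitem[Kakade and Langford(2002)]{kakade}
Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In \emph{International Conference on Machine Learning}, pages 267--274.

\bibitem[Shapley(1953)]{shapley}
Shapley, L.~S. (1953). Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39(10):1095--1100.

\bibitem[Xia(2020)]{xia2020}
Xia, L. (2020). Risk-sensitive Markov decision processes with combined metrics of mean and variance. \emph{Production and Operations Management}, 29(12):2808--2827.

\bibitem[Xia and Ma(2023)]{xiama}
Xia, L. and Ma, S. (2023). Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710.

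\bibitem[Zhang et~al.(2021)]{zhang}
Zhang, R., Ren, Z., and Li, N. (2021). Gradient play in stochastic games: Stationary points, convergence, and sample complexity. arXiv:2106.00198.

\end{thebibliography}

\section*{Appendix}
\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}
\begin{proof}
In the steady state of $\bm\mu^\delta$, the current and next states have the same law. The two terms of \eqref{eq:adv} that contain $V$ therefore cancel on average, and $\E_{\bm\mu^\delta}[A_c]=\E_{\bm\mu^\delta}[c]-\E_{\bm\mu}[c]$. By \eqref{eq:center}, the part $(1-\delta)\mu_i$ of the mixture contributes nothing to the left side. Taking $c=r$ gives \eqref{eq:eta}. Taking $c=f^{\bm\mu}$ and using $\E(X-y)^2=\operatorname{Var}X+(\E X-y)^2$ gives
\[
\delta\av{g_i}_\delta=J(\bm\mu^\delta)-\beta\big(\eta(\bm\mu^\delta)-\eta(\bm\mu)\big)^2-J(\bm\mu),
\]
which is \eqref{eq:J}. Jensen's inequality $\av{h_i}_\delta^2\le\av{h_i^2}_\delta$ gives \eqref{eq:jensen}. For the slope, divide \eqref{eq:J} by $\delta$ and let $\delta\downarrow0$, using the continuity of $\pi^{\bm\mu^\delta}$.
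\end{proof}

\subsection{Proof of Lemma~\ref{lem:switch}}\label{app:switch}
\begin{proof}
By \eqref{eq:center}, the states other than $s$ contribute nothing to $\av{g_i}_\delta$ or $\av{h_i}_\delta$. These averages thus equal $\pi^{\bm\mu^\delta}(s)g_i(s,a)$ and $\pi^{\bm\mu^\delta}(s)h_i(s,a)$. Substitute them into Lemma~\ref{lem:exp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}
\begin{proof}
Let $\bm\mu$ maximize the continuous function $J$ on the compact set $\mathcal U$. No switch has positive slope, so $g_1\le0$. By \eqref{eq:center}, $g_1$ then vanishes on the support of $\mu_1$. Replace $\mu_1$ by a deterministic policy within that support. By \eqref{eq:J} with $\delta=1$, the new joint policy is again a maximizer. Repeat the argument for agents $2,\dots,N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ne}}\label{app:ne}
\begin{proof}
No switch has positive slope, so $g_i\le0$ for all $i$.

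Suppose that (d) holds. At each of the finitely many entries, either $g_i<0$ or $g_i=h_i=0$. Hence some $\bar\delta\in(0,1]$ satisfies \eqref{eq:radius}, and \eqref{eq:jensen} gives (a) with any such $\bar\delta$. A flat direction has $\av{g_i}_0=0$, so it uses only actions with $g_i=0$. These actions have $h_i=0$, so \eqref{eq:eta} gives (c) and hence (b).

Suppose instead that $g_i(s,a)=0\ne h_i(s,a)$ for some $(i,s,a)$. Then $g_i\ne h_i$, so $\beta>0$. By Lemma~\ref{lem:switch}, the switch $(i,s,a)$ is flat, and for every $\delta\in(0,1]$ it changes $\eta$ and strictly increases $J$. Thus (a), (b) and (c) all fail.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strict}}\label{app:strict}
\begin{proof}
Suppose that (d) fails at $(i,s,a)$. This switch has $\nu_i\ne\mu_i$, and by Lemma~\ref{lem:switch} it has $J(\bm\mu^\delta)\ge J(\bm\mu)$ for all $\delta$. Thus (a), (b) and (c) all fail.

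Suppose that (d) holds. Each $\mu_i(\cdot|s)$ is a point mass, since otherwise all of $g_i(s,\cdot)$ would be negative, contrary to \eqref{eq:center}. In particular, $g_i(s,\mu_i(s))=0$. Choose $\gamma>0$ such that $\pi^{\bm\mu}(s)g_i(s,a)\le-2\gamma$ whenever $a\ne\mu_i(s)$. The slope towards any $\nu_i$ satisfies
\[
\av{g_i}_0\le-2\gamma\sum_s\sum_{a\ne\mu_i(s)}\nu_i(a|s)=-\gamma\|\nu_i-\mu_i\|_1,
\]
which gives (c). For $\bm\nu\in\mathcal U$, put $d=\sum_i\|\nu_i-\mu_i\|_1$. The differential of $J$ at $\bm\mu$, applied to $(\nu_i-\mu_i)_{i}$, is the sum of these $N$ slopes. Hence
\[
J(\bm\nu)-J(\bm\mu)\le-\gamma d+o(d)\qquad\text{as } d\to0,
\]
and the right side is negative for all small $d>0$. Every mixture of weight $\delta$ lies within distance $2N|\mathcal S|\delta$ of $\bm\mu$. A single $\bar\delta$ therefore gives (b), and (a) is its unilateral case.
\end{proof}

\end{document}
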